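\documentclass[10pt,twocolumn]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\rk}{\operatorname{rank}_+}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title{Dynamic Cloud Network Control for Service DAGs: Treewidth Sets the Worst-Case Size\\ of the Queuing Model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A service chain can be controlled optimally over a cloud network by local backpressure decisions, because a small system of queues describes its capacity region.
We determine how far this approach extends to services described by a directed acyclic graph (DAG), in which the inputs of a function must come from the same request.
Fix any service whose functions form a graph of treewidth $\tau\ge2$.
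We prove that, in the worst case over $N$-node networks with location-dependent functions, the smallest linear queuing model that describes its capacity region has $\Theta(N^{\tau+1})$ flow variables.
The lower bound uses no complexity assumption.
If a sufficiently small constant fraction of the capacity is enough, the same law holds on directed networks with $\tau$ replaced by the treewidth of the transitive reduction, when the latter is at least two.
We then design a distributed algorithm that runs on an exact model of the optimal order.
For divisible traffic with bounded i.i.d.\ arrivals strictly inside the capacity region, and with free control messages, it matches inputs request by request and comes within $O(\epsilon)$ of the minimum cost. Its mean backlog is $O(1/\epsilon)$, including the data that waits at merge points.
As a by-product, the junction-tree linear program has optimal size up to a constant factor, for every fixed graph, as the number of labels grows.
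\end{abstract}

\section{Introduction}

In a cloud network, every node can both forward and process data. The operator must decide where each function of a service runs, how data is routed between functions, and how many resources are switched on.
Feng, Llorca, Tulino, and Molisch \cite{dcnc} showed that, for service \emph{chains}, these decisions can be made locally and without knowledge of the demand.
Their dynamic cloud network control (DCNC) algorithms keep one queue per stage of the chain and destination at each node. They are throughput-optimal and attain an $[O(\epsilon),O(1/\epsilon)]$ cost-delay tradeoff.
The result rests on one structural fact: the flow conservation equations of this small queuing system describe the capacity region exactly.

Many services are not chains. In sensor fusion, media processing, and distributed inference, a request forks into branches that later merge, and the data that meets at a merge point must belong to the same request.
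An extension to service trees is outlined in \cite{dcnc}, but it counts inputs by type and does not bring the inputs of a given request together.
For general DAGs, counting by type does not even give the right capacity region \cite{rost_rounding}.
Recently, Li \emph{et al.} \cite{dcnc_dag} obtained throughput-optimal control of service DAGs with request-level matching. Their controller is centralized, and it repeatedly solves a minimum-cost mapping problem that is NP-hard in general.

This leaves the reach of the DCNC approach open. Given a service DAG, is there a small system of queues on which local backpressure decisions are optimal?
NP-hardness does not settle this for any particular service. The designer is also free to invent virtual queues and control flows that bear no resemblance to the service graph.

In this work, we answer the question for every fixed service, up to a constant factor in the worst case over networks.
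We measure a queuing model by its number of flow variables, or \emph{activities}. This is the number of weights that a backpressure controller evaluates in a timeslot.
Let $N$ be the number of network nodes and $\tau$ the treewidth of the graph formed by the service's functions. Our results are the following.

\begin{itemize}
\item For every service with $\tau\ge2$, there are $N$-node networks with location-dependent functions on which every exact linear queuing model has $\Omega(N^{\tau+1})$ activities. The bound is unconditional and tolerates a small constant loss of throughput. For suitable data sizes and workloads on the same graph, it also holds when every function is available at every node.

\item We give an exact model whose activities each involve one node or two neighbors. It has $O(N^{\tau+1})$ activities for $\tau\ge2$, which matches the lower bound. For service trees its size is linear in the size of the network, as it is for chains.

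\item We identify what is saved by giving up a large constant factor of throughput. On directed networks with location-dependent functions, the exponent becomes $\tau^\circ+1$, where $\tau^\circ$ is the treewidth of the transitive reduction, provided that $\tau^\circ\ge2$. A loss factor of $N^{o(1)}$ does not lower the exponent further.

\item We design DCNC-T, a distributed algorithm that runs on our model and matches inputs by request. For divisible traffic, bounded i.i.d.\ arrivals, and free control messages, it is throughput-optimal and attains the $[O(\epsilon),O(1/\epsilon)]$ tradeoff for the physical backlog.
\end{itemize}

The lower bounds concern linear queuing models and linear programs. They do not cover controllers that may call an arbitrary optimization routine. They are asymptotic in $N$, with constants that depend on the service.

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:model} sets up the model. Section \ref{sec:region} states the results on the size of queuing models. Sections \ref{sec:alg} and \ref{sec:perf} describe DCNC-T and its performance. Section \ref{sec:ext} gives extensions, and Section \ref{sec:concl} concludes. The main proofs are in the appendices.

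\section{Related Work}
\label{sec:related}

DCNC \cite{dcnc} applies backpressure \cite{backpressure} and the Lyapunov drift-plus-penalty method \cite{neely} to service chains.
A second line of work selects a complete route or mapping centrally, using virtual queues as prices, and schedules the physical packets by a nearest-to-origin rule \cite{umw,ucnc,dcnc_dag}.
Within this line, \cite{dcnc_dag} treats arbitrary DAGs and wireless interference. It proves rate stability of the physical queues and does not address resource cost.
We consider wired networks only. We borrow the nearest-to-origin rule from these works, and the separation of counters from data from the shadow queues of \cite{shadow}.
Backpressure with matched inputs was studied for a single two-input function in \cite{destounis}.

On the static side, flow formulations are exact for trees \cite{shah} and fail for cyclic request graphs \cite{rost_rounding}.
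Bounded treewidth gives polynomial-time embedding algorithms and linear programs \cite{vyavahare,rost_tw,collective}, in line with the junction-tree formulation for graphical models and constraint satisfaction \cite{wainwright,kolman}.
The order $N^{\tau+1}$ of our upper bound is therefore not new. Our model is a local version of that formulation, obtained by viewing a dynamic program as a flow \cite{martin}.

Less is known about lower bounds.
Under the exponential time hypothesis, the exponent for constraint satisfaction cannot be reduced to $o(\tau/\log\tau)$ \cite{marx}.
The exponent $\tau+1$ is known to be exact for monotone arithmetic circuits \cite{komarath}. That proof uses the product gates of the circuit and does not apply to general linear programs.
For linear programs with binary variables, bounds of the form $2^{\Omega(\tau)}$ are known for proper minor-closed graph classes \cite{aboulker} and for specially constructed instances \cite{faenza}.
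We are not aware of an earlier lower bound for linear programs that matches the junction-tree size for every graph.

Our lower bound combines three known ideas with one sharpening.
It passes from linear programs to nonnegative rank as in \cite{yannakakis}.
It uses parity constraints that are locally consistent up to the treewidth \cite{cfi,atserias}; lifted parity constraints were applied to extension complexity in \cite{goos}.
It then follows the entropy method of Chan, Lee, Raghavendra, and Steurer \cite{clrs,lrs}, whose bounds lose at least polylogarithmic factors.
The sharpening, in Lemma \ref{lem:lift}, is to charge each term of a factorization according to its own peak value. This yields the exact order.

\section{Model and Problem Formulation}
\label{sec:model}

\subsection{Cloud Network Model}

We use the network model of \cite{dcnc}. The network is a weakly connected directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N$ nodes and $E$ links, and time is slotted.
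Nodes and links are both called \emph{resources}, and $\mathcal R=\mathcal V\cup\mathcal E$. Note that $|\mathcal R|\le N^2$.
In each slot, resource $r$ operates at a level $k\in\{0,\dots,K_r\}$, and is characterized by:
\begin{itemize}
\item $C_{r,k}\ge0$: its capacity at level $k$, the largest value being $C_r=C_{r,K_r}>0$;
\item $w_{r,k}\ge0$: the set-up cost of level $k$;
\item $e_r\ge0$: its cost per unit of flow.
\end{itemize}
Neighbors can exchange control messages in both directions, one hop per slot. Like the backlog reports in \cite{dcnc}, these messages consume no capacity and incur no cost.

\subsection{Service Model}

A service $\phi$ is a DAG without parallel edges. Its vertices are $M$ \emph{functions} and some \emph{terminals}.
A terminal is a source or a sink of the DAG and has a fixed location in $\mathcal V$.
Function $u$ has a workload $\omega_u>0$ and a set of hosts $\mathcal V_u\subseteq\mathcal V$.
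The basic model of \cite{dcnc} has $\mathcal V_u=\mathcal V$, and general host sets are its location-dependent extension.

Every edge $e$ touches a function and carries $\sigma_e>0$ units of data per request. Different edges carry different data.
We write $\sigma_{\min}$ and $\sigma_\Sigma$ for the minimum and the sum of the sizes, and $|\phi|$ for the number of vertices and edges.

For each request, every function is executed once, at one of its hosts. It can be executed only after the data \emph{of that request} on all its incoming edges has reached this host.
The request is complete when all functions have been executed and all sinks have received their data.

An \emph{embedding} $m$, called a valid mapping in \cite{rost_tw,dcnc_dag}, assigns a host to each function and a simple directed path, possibly empty, to each edge. The path joins the locations of the edge's ends.
The \emph{load} $\ell(m)\in\R_+^{\mathcal R}$ lists the work placed on each node and the data placed on each link. We assume that an embedding exists, and define
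\begin{equation}
P=\operatorname{conv}\{\ell(m): m\text{ is an embedding}\}+\R_+^{\mathcal R}.
\end{equation}
Thus $P$ is the set of capacity vectors that can carry one request per slot.

The \emph{function graph} $H$ is the undirected graph that the DAG induces on the functions. We denote its treewidth by $\tau$, and use the following standard characterization.
An elimination forest is a rooted forest on the functions in which every edge of $H$ joins an ancestor to a descendant.
Let $S_u$ be the set of proper ancestors of $u$ that are adjacent to $u$ or to one of its descendants.
Then $\tau$ is the least value of $\max_u|S_u|$ over elimination forests. If $v$ is a child of $u$, then $S_v\subseteq S_u\cup\{u\}$.
Chains and trees have $\tau\le1$, and a fork into two branches that merge again has $\tau=2$.

\subsection{Queuing Model}

A \emph{linear queuing model} for a service on $\mathcal G$ consists of any finite set of queues, physical or virtual, and any finite set of activities. It is specified by:
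\begin{itemize}
\item $b_q\in\R$: the amount that one request adds to queue $q$;
\item $A_{qa}\in\R$: the net amount that one unit of activity $a$ removes from queue $q$;
\item $L_{ra}\ge0$: the amount of resource $r$ that one unit of activity $a$ uses.
\end{itemize}
These coefficients may depend in any way on the topology and the service. As in DCNC, they do not depend on the capacities; see Section \ref{sec:fixed} for fixed capacities.
The \emph{size} of the model is its number of activities.
An inequality in place of a conservation equation is represented by one idle activity.

Whatever the scheduler, the queues can be rate stable only if the average activity rates conserve flow. Hence, the capacity vectors with which the model carries one request per slot form the set
\begin{equation}
\widehat P=\{x:\ \exists\,\mu\ge0 \text{ with } A\mu=b,\ L\mu\le x\}.
\end{equation}
For $\alpha\ge1$, we call the model \emph{$\alpha$-approximate} if
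\begin{equation}
\label{eq:approx}
\alpha P\subseteq\widehat P\subseteq P,
\end{equation}
and \emph{exact} if this holds with $\alpha=1$.
The first inclusion says that the model supports a fraction $1/\alpha$ of the largest rate, whatever the capacities.
The second says that it never promises a rate that cannot be delivered. A controller that acts on backlogs alone relies on this property.
For a chain, the multi-commodity-chain model of \cite{dcnc} is exact and has size $O(M(N+E))$.

\begin{rem}
The following example, in the spirit of \cite{rost_rounding}, shows how counting by type violates the second inclusion.
Function $u$ feeds $v$ and $v'$, which both feed $z$. Each function has two hosts, indexed by $i\in\{0,1\}$.
The only links between hosts are $u_i\to v_i$, $u_i\to v'_i$, $v_i\to z_i$, and $v'_i\to z_{1-i}$.
Sending half of the traffic through each host balances all the counts. Yet the two branches of every request end at different hosts, so no request is completed.
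\end{rem}

\subsection{Problem Formulation}

There is a finite set $\Phi$ of clients, each identified with its service and terminal locations.
In slot $t$, an amount $a_\phi(t)\in[0,a_{\max}]$ of requests of client $\phi$ arrives. The arrival vectors are i.i.d.\ over slots, with unknown mean $\bm\lambda$.
Following the assumption of arbitrarily fine packets in \cite{dcnc}, we treat traffic as divisible. Requests are labeled by the points of an interval, each request is embedded on its own, and amounts are measured by length.

The cost $h(t)$ of slot $t$ is the sum of all set-up and flow costs.
The least average cost of carrying an average load $x\in[0,C_r]$ on resource $r$ is
\begin{equation*}
\psi_r(x)=e_rx+\min\Big\{\sum_k\nu_kw_{r,k}:\ \sum_k\nu_kC_{r,k}\ge x\Big\},
\end{equation*}
where $\nu$ ranges over probability vectors.
The capacity region $\Lambda$ is the set of $\bm\lambda$ for which there are rates $f_{\phi,m}\ge0$ with
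\begin{equation}
\label{eq:region}
\sum_mf_{\phi,m}=\lambda_\phi,\qquad x_r\triangleq\sum_{\phi,m}f_{\phi,m}\ell_r(m)\le C_r .
\end{equation}
The minimum cost $\overline h^*(\bm\lambda)$ is the least value of $\sum_r\psi_r(x_r)$ subject to \eqref{eq:region}. It is convex in $\bm\lambda$.

No rate stable policy does better, by the argument of \cite[Thm.~1]{dcnc} and \cite[Thm.~1]{dcnc_dag}.
Indeed, every completed request traces an embedding once loops are removed. If only $o(t)$ requests are unfinished after $t$ slots, every limit point of the empirical embedding rates satisfies \eqref{eq:region}. Moreover, the average cost of resource $r$ is at least $\psi_r$ of its average load.

Our goals are to find the least size of an exact or approximate model, and to approach $\overline h^*(\bm\lambda)$ by local decisions on an exact model of that order.

\section{Describing the Capacity Region}
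\label{sec:region}

\subsection{An Exact Local Model}
\label{sec:tokens}

The queues of our model hold \emph{tokens}. A token is a control message that carries the label of a request and stands for a decision that has yet to be made for it.
Fix a spanning tree of the network, ignoring directions, and a \emph{home node} for each client.

Suppose that $\tau\ge2$, and fix an optimal elimination forest. Each node has one queue for each of the following token types:
\begin{itemize}
\item a \emph{placement token} $(u,\pi)$, where $\pi\in\mathcal V^{S_u}$ records the locations of the functions in $S_u$;
\item a \emph{route token} $(e,j)$, for a service edge $e$ and a target node $j$;
\item a \emph{work token} for a function $u$.
\end{itemize}
An arriving request creates, at its home node, a placement token for each root of the forest. There are four kinds of activities.

\begin{enumerate}
\item \emph{Move.} A placement token crosses an edge of the spanning tree.

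\item \emph{Place.} A node $i\in\mathcal V_u$ removes a token $(u,\pi)$ and becomes the host of $u$ for that request. Let $\pi'$ extend $\pi$ by $u\mapsto i$. The node creates a work token for $u$, and a token $(v,\pi'|_{S_v})$ for each child $v$. For each service edge $e$ between $u$ and a terminal or a member of $S_u$, located at $j\ne i$, it also creates a token $(e,j)$.

\item \emph{Route.} A token $(e,j)$ crosses a link and uses $\sigma_e$ units of it. It travels along the link if it was created by the tail of $e$, and against the link otherwise. It disappears on reaching $j$.

\item \emph{Work.} A node removes a work token for $u$ and uses $\omega_u$ units of its processing capacity.
\end{enumerate}
Moves and placements use no resource and are called \emph{free}.

If $\tau\le1$, a smaller model suffices. We root each tree of $H$, and placement tokens carry no record $\pi$.
The token of a root moves freely. The token of any other function $v$ is created at the host of its parent, and then travels like a route token for the edge between them, until some host of $v$ places it.
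Separate route tokens are needed only for the edges at terminals, whose targets are fixed.

In both cases, we delete each queue from which no sequence of activities can clear a token and its descendants, together with the activities that touch that queue. This is a one-time reachability computation. We call the result the \emph{token model}.

\begin{thm}
\label{thm:upper}
For every network and every service, the token model is exact. Its size is $O(|\phi|(N+E))$ if $\tau\le1$, and $O(|\phi|N^{\tau+1})$ if $\tau\ge2$.
\end{thm}

\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\subsection{A Matching Lower Bound}

Our main result is that no choice of queues and activities improves on this order.

\begin{thm}
\label{thm:lower}
Let $H$ be any graph of treewidth $\tau\ge2$.
\begin{enumerate}
\item[(a)] Fix any service DAG with function graph $H$, with any sizes and workloads, and let $\alpha_0=1+\sigma_{\min}/(2\sigma_\Sigma)$. There is $c>0$ such that, for all large $N$, the complete bidirectional network on $N$ nodes admits host sets and terminal locations for which every $\alpha$-approximate linear queuing model with $\alpha\le\alpha_0$ has size at least
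\begin{equation}
c\,N^{\tau+1}.
\end{equation}
\item[(b)] There is a service with function graph $H$, one source, and one sink, for which the same conclusion holds for some $\alpha_0>1$ when every function is available at every node.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendices \ref{app:lemmas} and \ref{app:lower}.
\end{proof}

The proof can be read in terms of backpressure.
For any link prices, a valid model has queue potentials under which every activity has a nonnegative reduced cost. The excess price of an embedding is then a sum of nonnegative terms, essentially one per activity.
We choose random prices that hide a parity conflict among the hosts, which no $\tau$ hosts reveal.
Each term can account for this conflict on only an $O(N^{-\tau-1})$ share of the embeddings, so $\Omega(N^{\tau+1})$ terms are needed.

\subsection{Trading Throughput for Size}

Call an edge $(u,v)$ between two functions a \emph{shortcut} if the DAG has another directed path from $u$ to $v$. The skip connections of a neural network are an example.
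Deleting all shortcuts gives the transitive reduction. Let $H^\circ$ be its function graph, and let $\tau^\circ\le\tau$ be the treewidth of $H^\circ$.

\begin{thm}
\label{thm:approx}
Fix any service DAG, with its sizes and workloads.
\begin{enumerate}
\item[(a)] On every network there is a $(\sigma_\Sigma/\sigma_{\min})$-approximate model whose size is as in Theorem \ref{thm:upper}, with $\tau^\circ$ in place of $\tau$.
\item[(b)] If $\tau^\circ\ge2$, there is $c>0$ such that, for all large $N$, some directed $N$-node network admits host sets and terminal locations with the following property. For every $\alpha\ge1$, every $\alpha$-approximate linear queuing model has size at least
\begin{equation}
c\,\alpha^{-(2\tau^\circ+3)}N^{\tau^\circ+1}-N^2-1 .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

Hence, when $\tau^\circ\ge2$, the worst-case size is $\Theta(N^{\tau+1})$ for $\alpha$ close to $1$, and $\Theta(N^{\tau^\circ+1})$ for every constant $\alpha\ge\sigma_\Sigma/\sigma_{\min}$.
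For a service with $\tau\ge2$ and no shortcuts, one percent of the capacity requires a model of the same order as the full capacity.

\section{Dynamic Cloud Network Control Algorithm}
\label{sec:alg}

DCNC-T runs the linear drift-plus-penalty rule of \cite{dcnc} on the token models of all the clients, which share the resources.
The tokens of a request build an embedding for it, and its data follows afterwards.
The algorithm has an integer parameter $V\ge2$, and we set $\epsilon=1/V$.
Let ${\bf Q}(t)$ be the vector of token backlogs at the beginning of slot $t$.

\underline{Local token decisions:}
In each slot, the following steps are carried out.
\begin{enumerate}
\item Each activity $a$ is given the weight
\begin{equation*}
W_a(t)=\sum\nolimits_qA_{qa}Q_q(t).
\end{equation*}
This is the backlog that it draws from minus the backlogs that it feeds. It involves one node or two neighbors.

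\item Each free activity is assigned the rate $a_{\max}+1$ if $W_a(t)>0$, and zero otherwise.

\item Each resource $r$ finds, among the activities that use it, an activity $a^*$ maximizing $W_a(t)/L_{ra}$. With $W_r^*=[W_{a^*}(t)/L_{ra^*}-Ve_r]^+$, or $W_r^*=0$ if there is no such activity, it selects
\begin{equation*}
k_r(t)\in\arg\max_k\big\{(1-\epsilon)C_{r,k}W_r^*-Vw_{r,k}\big\}.
\end{equation*}

\item If $W_r^*>0$, activity $a^*$ is assigned the rate $(1-\epsilon)C_{r,k_r(t)}/L_{ra^*}$. All other rates at $r$ are zero.
\end{enumerate}
A queue that holds fewer tokens than its total assigned rate hands out all of them, in any order, within the assigned rates.
Tokens that arrive or are created in slot $t$ are available from slot $t+1$.

\underline{Release of requests:}
Each node remembers the link on which a routed token first reached it. When the token's walk ends, a confirmation follows these links back and marks a simple path contained in the walk.
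Finished work tokens and routes are reported to the home node over the spanning tree, and the home node announces when all of them are done.
This takes at most $3N$ slots. A request is \emph{released} $3N$ slots after its last token has disappeared. Until then, its data waits at the sources.

\underline{Local data decisions:}
A released request consists of \emph{tasks}: one per function, and one per link of each marked path.
A task is \emph{ready} once all its predecessors in the same request have been finished in earlier slots.
Its \emph{grade} is one plus the largest grade of a predecessor, or one if there is none. Grades can be carried with the data.
\begin{enumerate}
\item Resource $r$ operates at level $k_r(t)$, except in slots divisible by $V$, when it operates at level $K_r$.
\item It spends the resulting capacity on ready tasks, lowest grade first.
\end{enumerate}

The token decisions evaluate one weight per activity and slot. Each node keeps $O(|\phi|N^\tau)$ token queues for a client with $\tau\ge2$, and $O(|\phi|)$ for a client whose service is a tree.

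\section{Performance Analysis}
\label{sec:perf}

Let $X(t)$ be the amount of requests that have arrived before slot $t$ and are not complete.
A request never holds more than $\sigma_\Sigma$ units of data. Up to this factor, $X(t)$ bounds all the data in the network, including the data that waits at sources and merge points.

\begin{thm}
\label{thm:control}
In the model of Section \ref{sec:model}, suppose that the system starts empty and that $\bm\lambda/(1-\kappa_0)\in\Lambda$ for some $\kappa_0\in(0,1)$.
There is a constant $c$, depending only on the network, the services, $a_{\max}$, and $\kappa_0$, such that DCNC-T with any integer $V\ge2/\kappa_0$ satisfies
\begin{align}
\frac1t\sum_{s=0}^{t-1}\E\{h(s)\}&\le\overline h^*(\bm\lambda)+\frac cV, &&\forall t\ge V,\label{eq:cost}\\
\E\{X(t)\}&\le cV, &&\forall t\ge0.\label{eq:backlog}
\end{align}
Moreover, $X(t)/t\to0$ with probability $1$.
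\end{thm}

\begin{proof}
See Appendix \ref{app:control}.
\end{proof}

Theorem \ref{thm:control} carries the $[O(1/V),O(V)]$ tradeoff of \cite{dcnc} from chains to arbitrary DAGs.
Together with Theorem \ref{thm:lower}, it locates the price of merging. Matching inputs by request does not change the order of the tradeoff in $V$, but it forces the size of the model to grow as $N^{\tau+1}$ in the worst case.

\section{Extensions}
\label{sec:ext}

The next results follow from the same lemmas. We use the following form of Yannakakis' theorem \cite{yannakakis}.
Suppose that a polytope is a linear image of a polyhedron described by $s$ inequalities and any number of equations. Then the matrix of slacks between any of its valid inequalities and any of its points has nonnegative rank at most $s+1$.

\subsection{Fixed Capacities}
\label{sec:fixed}

The lower bound persists for a description tailored to one capacity vector, once the service shares the network with ordinary traffic.
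Take the network in the proof of Theorem \ref{thm:lower}(a), with unit capacities, and add a plain routing flow of rate $\lambda_{ij}$ for each ordered pair of nodes.
In the notation of that proof, direct links are shortest paths, so the capacity region satisfies
\begin{equation*}
(\sigma_\Sigma+\sigma_{\min})\lambda_\phi+\sum\nolimits_{i,j}p^x_{ij}\lambda_{ij}\le\sum\nolimits_{i,j}p^x_{ij}.
\end{equation*}
For a small $\zeta>0$, it contains the points $\lambda_\phi=\zeta$, $\lambda_{ij}=1-\zeta\ell_{ij}(m_y)$.
The slacks are $\zeta[\mathrm{Dis}_\sigma(x[y])-\sigma_{\min}]$.
By Lemma \ref{lem:rank}, every linear program that describes this single capacity region has $\Omega(N^{\tau+1})$ inequalities.

\subsection{Bounded-Degree Networks}

In the network of Theorem \ref{thm:approx}(b), attach the links that leave or enter each node to it through binary trees of zero-price links. The prices of all embeddings are unchanged.
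With $n$ hosts per function, the new network has bounded degree and $N=\Theta(n^2)$ nodes and links.
Lemmas \ref{lem:factor} and \ref{lem:rank} then give size $\Omega(N^{(\tau^\circ+1)/2})$ for $\tau^\circ\ge2$ and every constant $\alpha$.
So the exponent grows linearly with $\tau^\circ$ on sparse networks too. We have not determined its exact value there.

\subsection{Junction-Tree Linear Programs}

Give each vertex of a graph $H$ one of $n$ labels. Record the labeling by the indicators of the label at each vertex and of the pair of labels on each edge.
The convex hull of these vectors is the \emph{marginal polytope}, over which inference in pairwise graphical models optimizes \cite{wainwright}.

\begin{cor}
For every fixed graph $H$ of treewidth $\tau$, the least number of inequalities in an extended formulation of its marginal polytope is $\Theta(n^{\tau+1})$ as $n\to\infty$.
\end{cor}

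\begin{proof}
The junction-tree formulation has $O(n^{\tau+1})$ inequalities \cite{wainwright,kolman}.
For $\tau\le1$, the dimension of the polytope is already $\Omega(n^{\tau+1})$.
For $\tau\ge2$, use the notation of Appendix \ref{app:lemmas} on a component of treewidth $\tau$.
For each $x$, the number of disagreeing edges in $x[y]$ is a linear function of the indicator vector of the labeling $y$, and it is at least one.
Apply Lemma \ref{lem:rank} with $c_e=\delta=1$ to the slacks of these inequalities.
\end{proof}

\section{Conclusions}
\label{sec:concl}

We extended distributed, near-minimum-cost cloud network control from service chains to service DAGs with request-level matching, and determined the size of the queuing model that this requires.
For every fixed service of treewidth $\tau\ge2$, the worst-case size of an exact linear model is $\Theta(N^{\tau+1})$ when functions are location-dependent. DCNC-T attains this order with the $[O(\epsilon),O(1/\epsilon)]$ cost-delay tradeoff.
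The exact exponent on sparse networks remains open, as does the exponent for services whose data may be multicast or recomputed.

\appendices

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

For $\tau\ge2$ there are at most $MN^\tau$ types of placement tokens. Each has at most $2(N-1)$ moves and $N$ placements.
There are at most $|\phi|NE\le|\phi|N^3$ route activities and $MN$ work activities.
For $\tau\le1$ there are $O(|\phi|)$ token types, each with $O(N+E)$ activities. This gives the stated sizes.

A \emph{run} from a set of tokens is a finite sequence of activities that leaves no token.
Consider a run from the initial tokens of one request.
Each function is placed exactly once, because its placement token is created exactly once.
By induction from the roots, the record $\pi$ in a token gives the locations that were actually chosen.
Each service edge is handled exactly once: by its lower end in the forest, or by its function end if the other end is a terminal. Its token traces a directed walk between the locations of the two ends.
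Removing loops gives an embedding whose load is at most the resource usage of the run.

Conversely, every embedding $m$ is traced by a run that has resource usage $\ell(m)$ and uses each free activity at most once.
The activity counts of this run satisfy $A\mu=b$. Since $\widehat P$ is convex and upward closed, $P\subseteq\widehat P$.

For the other inclusion, fix prices $p\in\R_+^{\mathcal R}$.
Let $\gamma_q$ be the infimum of the price of a run from one token in queue $q$. It is finite, because queues without a run were deleted.
An activity followed by runs from its output tokens is a run from its input token. Hence $A^\top\gamma\le L^\top p$.
For any $\mu\ge0$ with $A\mu=b$, it follows that
\begin{equation*}
p\cdot L\mu\ \ge\ \gamma\cdot b\ \ge\ \min\nolimits_m p\cdot\ell(m).
\end{equation*}
This holds for all $p\ge0$, and $P$ is closed, convex, and upward closed. Therefore $L\mu\in P$, and $\widehat P\subseteq P$.

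\section{Lemmas on Nonnegative Rank}
\label{app:lemmas}

The nonnegative rank $\rk$ of a matrix is the least number of nonnegative rank-one matrices that sum to it.

\subsection{From Queuing Models to Factorizations}

\begin{lem}
\label{lem:factor}
Suppose that there is an $\alpha$-approximate model of size $s$.
Let $\{p^x\}$ be nonnegative price vectors under each of which every embedding has price at least $\theta$, and let $\{m_y\}$ be embeddings. Then
\begin{equation*}
\rk\big[\alpha\,p^x\cdot\ell(m_y)-\theta\big]_{x,y}\le s+|\mathcal R|+1 .
\end{equation*}
\end{lem}

\begin{proof}
Since $\alpha P\subseteq\widehat P$, for each $y$ there is $\mu^y\ge0$ with $A\mu^y=b$ and $L\mu^y\le\alpha\ell(m_y)$.
Since $\widehat P\subseteq P$, the feasible program $\min\{p^x\cdot L\mu:A\mu=b,\ \mu\ge0\}$ has value at least $\theta$.
By duality, there is $\gamma^x$ with $A^\top\gamma^x\le L^\top p^x$ and $\gamma^x\cdot b\ge\theta$. Now
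\begin{align*}
\alpha\,p^x\cdot\ell(m_y)-\theta={}&(L^\top p^x-A^\top\gamma^x)\cdot\mu^y\\
&+p^x\cdot\big(\alpha\ell(m_y)-L\mu^y\big)\\
&+(\gamma^x\cdot b-\theta).
\end{align*}
The three lines contribute $s$, $|\mathcal R|$, and one nonnegative terms of rank at most one.
\end{proof}

\subsection{A Conflict That No $\tau$ Functions Reveal}

Let $H_0$ be a connected graph with vertices $1,\dots,k$ and treewidth $\tau\ge2$.
Fix bits $\chi_1,\dots,\chi_k$ with an odd sum.
A \emph{state} $z_v$ of vertex $v$ assigns a bit $z_v(e)$ to each edge $e$ at $v$, so that these bits sum to $\chi_v$ modulo $2$.
Let $\mathcal Z_v$ be the set of states of $v$, and let $\mathcal Z=\prod_v\mathcal Z_v$.

An edge $e=uv$ \emph{disagrees} in $z\in\mathcal Z$ if $z_u(e)\ne z_v(e)$.
Some edge always disagrees, since otherwise $\sum_v\chi_v$ would be even.
For edge weights $c=(c_e)$, define
\begin{equation*}
\mathrm{Dis}_c(z)=\sum\nolimits_{e=uv}c_e\,\ind\{z_u(e)\ne z_v(e)\}.
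\end{equation*}
In this appendix, expectations are taken under uniform distributions, and densities are relative to them.
A function on $\mathcal Z$ is \emph{$\tau$-local} if it depends on the states of at most $\tau$ vertices.

The next lemma is a form of the local consistency of parity constraints \cite{cfi,atserias}.

\begin{lem}
\label{lem:local}
There is a function $D:\mathcal Z\to\R$ such that $\E\{D\}=1$, $\E\{Dg\}\ge0$ for every nonnegative $\tau$-local $g$, and $\E\{D\cdot\mathrm{Dis}_c\}=0$ for every $c$.
\end{lem}

\begin{proof}
By the theorem of Seymour and Thomas \cite{seymour}, a graph of treewidth $\tau$ has a haven of order $\tau+1$.
That is, each set $U$ of at most $\tau$ vertices is assigned a component $\Gamma(U)$ of $H_0-U$, with $\Gamma(U')\subseteq\Gamma(U)$ whenever $U\subseteq U'$.

For such a set $U$, pick $v^*\in\Gamma(U)$.
Choose uniformly an assignment of one bit to each edge of $H_0$ whose parity is $\chi_v$ at each $v\ne v^*$, and $1-\chi_{v^*}$ at $v^*$.
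Such assignments exist, because $H_0$ is connected and these parities have an even sum.
The assignment gives a state to each vertex of $U$. Let $d_U$ be the density of these states.

The density $d_U$ does not depend on $v^*$. Indeed, two choices are joined by a path inside $\Gamma(U)$. Flipping the bits on this path is a bijection between the two sets of assignments, and it changes no edge at $U$.
For $U\subseteq U'$ with $|U'|\le\tau$, we may thus use the same $v^*\in\Gamma(U')$ for both sets. Hence $d_U$ is a marginal of $d_{U'}$. Define
\begin{equation*}
D=\sum_{|T|\le\tau}D_T,\qquad D_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}d_U .
\end{equation*}
Averaging $D_T$ over the state of any $v\in T$ gives zero, since the terms for $U$ and $U\cup\{v\}$ cancel.
So, for $|U|\le\tau$, averaging $D$ over the states outside $U$ leaves $\sum_{T\subseteq U}D_T=d_U$.

The first two claims follow. For the third, take $U$ to be the two ends of an edge, which is allowed because $\tau\ge2$. That edge never disagrees under $d_U$.
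\end{proof}

\subsection{A Sharp Lifting Lemma}

Make $n$ copies of each vertex.
Let $x=(x_{v,i})$ assign a state $x_{v,i}\in\mathcal Z_v$ to each copy $(v,i)$, $1\le i\le n$.
Let $y\in\{1,\dots,n\}^k$ select one copy of each vertex, and write
\begin{equation*}
x[y]=(x_{1,y_1},\dots,x_{k,y_k})\in\mathcal Z .
\end{equation*}

\begin{lem}
\label{lem:lift}
Let $f:\mathcal Z\to[0,1]$ and $D':\mathcal Z\to[-1,1]$.
Suppose that $\E\{D'g\}\ge0$ for every nonnegative $\tau$-local $g$, and that $\E\{D'f\}\le-\rho<0$. Then
\begin{equation*}
\rk\big[f(x[y])\big]_{x,y}\ \ge\ \frac\rho2\left(\frac{\rho^2n}{8k}\right)^{\tau+1}.
\end{equation*}
\end{lem}

\begin{proof}
Consider a factorization with $R$ nonzero terms,
\begin{equation}
\label{eq:factor}
f(x[y])=\sum\nolimits_{j=1}^R\beta_j(y)\,g_j(x),\qquad\beta_j,g_j\ge0,
\end{equation}
scaled so that each $g_j$ is a density. Put $s_j=\ln\max_xg_j(x)\ge0$.
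Since $f\le1$, averaging \eqref{eq:factor} over $x$, and evaluating it at the peak of $g_j$, give
\begin{equation}
\label{eq:weights}
\sum\nolimits_j\beta_j(y)\le1,\qquad\beta_j(y)\le e^{-s_j}.
\end{equation}

\emph{Step 1: each term depends mainly on a few copies.}
For a set $J$ of copies, let $g_j^J$ be the average of $g_j$ over the coordinates outside $J$, and let $\mathrm{Ent}_j(J)=\E\{g_j^J\ln g_j^J\}$. This quantity lies in $[0,s_j]$.
Let $I_y=\{(v,y_v):1\le v\le k\}$ and $\eta=\rho^2/8$.

Start from $J=\emptyset$. As long as some $y$ satisfies $\mathrm{Ent}_j(J\cup I_y)>\mathrm{Ent}_j(J)+\eta$, add $I_y$ to $J$.
This stops after at most $s_j/\eta$ steps. The final set $J_j$ therefore contains at most $s_j/\eta$ copies of each vertex.

For every $y$, the difference $\mathrm{Ent}_j(J_j\cup I_y)-\mathrm{Ent}_j(J_j)$ is at most $\eta$, and it equals the relative entropy of $g_j^{J_j\cup I_y}$ with respect to $g_j^{J_j}$.
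By Pinsker's inequality, these two densities are within $\sqrt{2\eta}=\rho/2$ in $L^1$.
Averaging both over the coordinates outside $I_y$ gives
\begin{equation}
\label{eq:close}
\E\big\{\big|g_j^{I_y}-g_j^{I_y\cap J_j}\big|\big\}\le\rho/2,\qquad\forall y .
\end{equation}

\emph{Step 2: each $y$ needs terms that see $\tau+1$ of its copies.}
Say that term $j$ \emph{covers} $y$ if $|I_y\cap J_j|\ge\tau+1$.
Fix $y$, and identify functions of the coordinates in $I_y$ with functions on $\mathcal Z$.
Averaging \eqref{eq:factor} over the other coordinates gives $f=\sum_j\beta_j(y)g_j^{I_y}$.

If $j$ does not cover $y$, then $g_j^{I_y\cap J_j}$ is nonnegative and $\tau$-local, so \eqref{eq:close} gives $\E\{D'g_j^{I_y}\}\ge-\rho/2$.
In all cases, $\E\{D'g_j^{I_y}\}\ge-1$. With \eqref{eq:weights}, we obtain
\begin{equation*}
-\rho\ \ge\ \E\{D'f\}\ \ge\ -\frac\rho2-\sum_{j\text{ covers }y}e^{-s_j}.
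\end{equation*}
Hence
\begin{equation}
\label{eq:cover}
\sum\nolimits_{j\text{ covers }y}e^{-s_j}\ge\rho/2,\qquad\forall y .
\end{equation}

\emph{Step 3: each term contributes little on average.}
For a uniform $y$, the $k$ events $(v,y_v)\in J_j$ are independent, and each has probability at most $s_j/(\eta n)$. Thus
\begin{align*}
e^{-s_j}\Pr\{j\text{ covers }y\}&\le\frac{e^{-s_j}s_j^{\tau+1}}{(\tau+1)!}\left(\frac k{\eta n}\right)^{\tau+1}\\
&\le\left(\frac k{\eta n}\right)^{\tau+1}.
\end{align*}
The last bound does not depend on $s_j$: a term that sees many copies has an exponentially small weight.
Averaging \eqref{eq:cover} over $y$ gives $R\,(k/(\eta n))^{\tau+1}\ge\rho/2$, as claimed.
\end{proof}

\begin{lem}
\label{lem:rank}
There is $c_0>0$, depending only on $H_0$, such that whenever $0<\delta\le\min_ec_e$,
\begin{equation*}
\rk\big[\mathrm{Dis}_c(x[y])-\delta\big]_{x,y}\ge c_0\Big(\frac{\delta}{\sum_ec_e}\Big)^{2\tau+3}n^{\tau+1}.
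\end{equation*}
\end{lem}

\begin{proof}
Some edge always disagrees, so $f=(\mathrm{Dis}_c-\delta)/\sum_ec_e$ takes values in $[0,1]$.
Take $D$ from Lemma \ref{lem:local}, and apply Lemma \ref{lem:lift} with $D'=D/\|D\|_\infty$ and $\rho=\delta/(\|D\|_\infty\sum_ec_e)$.
\end{proof}

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:approx}}
\label{app:lower}

The three lower bounds share the following setup.
Let $n=\lfloor(N-2)/M\rfloor$, and reserve for each function $u$ a \emph{block} of $n$ nodes $(u,1),\dots,(u,n)$.
Let $H_0$ be a component of largest treewidth in $H$ for Theorem \ref{thm:lower}, and in $H^\circ$ for Theorem \ref{thm:approx}.

Given $x$ as in Appendix \ref{app:lemmas}, call a link between $(u,i)$ and $(v,j)$ \emph{bad} if $e=uv$ is an edge of $H_0$ and $x_{u,i}(e)\ne x_{v,j}(e)$.
Given $y$, the embedding $m_y$ places each function $u$ of $H_0$ at $(u,y_u)$, and every other function $u$ at $(u,1)$.

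\subsection{Proof of Theorem \ref{thm:lower}(a)}

Let the hosts of $u$ be its block, and put all terminals at one node outside the blocks.
The prices $p^x$ are $2$ on bad links, $1$ on the other links, and $0$ on nodes. A direct link is then always a shortest path.

In any embedding, each service edge joins two different nodes, and the states of the chosen hosts disagree on some edge of $H_0$.
So every embedding has price at least $\theta=\sigma_\Sigma+\sigma_{\min}$.
Let $m_y$ use direct links. Its price is $\sigma_\Sigma+\mathrm{Dis}_\sigma(x[y])$, and therefore
\begin{equation*}
\alpha\,p^x\cdot\ell(m_y)-\theta=\mathrm{Dis}_{\alpha\sigma}(x[y])-\delta,
\end{equation*}
where $\delta=\sigma_{\min}-(\alpha-1)\sigma_\Sigma$ lies in $[\sigma_{\min}/2,\sigma_{\min}]$.
By Lemmas \ref{lem:factor} and \ref{lem:rank}, the size $s$ of the model satisfies $s+N^2+1=\Omega(n^{\tau+1})$.
Since $\tau\ge2$, this gives $s=\Omega(N^{\tau+1})$.

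\subsection{Proof of Theorem \ref{thm:lower}(b)}

Here we use prices, instead of host sets, to hold each function in its block.
Number the functions $1,\dots,M$, let $F$ be the number of edges of $H$, and put $\Xi=M^2(M+F)+1$.
Orient each edge of $H$ towards the larger number and give it size $1$.
Function $u$ has workload $\Xi u$, an input of size $\Xi$ from the source, and an output of size $1$ to the sink.
Both terminals are at a node $o$ outside the blocks. The prices $p^x$ are:
\begin{itemize}
\item $v^2$ on the links from $o$ to block $v$;
\item $M^2+1$ on bad links, and $M^2$ on all remaining links;
\item $2(M-v)$ on the nodes of block $v$, and $2M$ on all other nodes.
\end{itemize}
A direct link is again a shortest path.
If $u$ is placed in block $v$, its source input and its processing have price at least
\begin{equation*}
\Xi\big[v^2+2u(M-v)\big]=\Xi\big[(v-u)^2+2uM-u^2\big].
\end{equation*}
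If it is placed outside the blocks, they have price at least $2\Xi uM$.
The least value is $\Xi(2uM-u^2)$, and any placement outside block $u$ adds at least $\Xi$. Let
\begin{equation*}
T=\Xi\sum\nolimits_u(2uM-u^2)+M^2(M+F).
\end{equation*}

An embedding that places some function outside its block has price at least $T+1$, by the choice of $\Xi$.
In any other embedding, each of the $M+F$ unit-size edges has price at least $M^2$, and one of them has price at least $M^2+1$.
So every embedding has price at least $\theta=T+1$.
With direct links, $m_y$ has price $T+\mathrm{Dis}_{\mathbf 1}(x[y])$.
We conclude as in part (a), with $\alpha_0=1+1/(2T)$ and $\delta=1-(\alpha-1)T$.

\subsection{Proof of Theorem \ref{thm:approx}}

For each shortcut, fix a directed path between its ends that uses no shortcut. A longest such path has this property.
Form a service $\phi^\circ$ by deleting each shortcut and adding its size to every edge of its path. The new sizes satisfy $\sigma_e\le\sigma_e^\circ\le\sigma_\Sigma$.
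Let $P^\circ$ be the set $P$ of the service $\phi^\circ$.

\emph{Part (a).}
An embedding of $\phi^\circ$ gives an embedding of $\phi$ of no larger load: concatenate the paths for each shortcut and remove loops. So $P^\circ\subseteq P$.
An embedding of $\phi$ restricts to an embedding of $\phi^\circ$ whose load is at most $\sigma_\Sigma/\sigma_{\min}$ times as large. So $(\sigma_\Sigma/\sigma_{\min})P\subseteq P^\circ$.
The token model of $\phi^\circ$ therefore satisfies \eqref{eq:approx}.

\emph{Part (b).}
Let the hosts of $u$ be its block.
For each edge $(u,v)$ between functions that is not a shortcut, include all links from block $u$ to block $v$.
Put the sources at a node $o$ with links to all other nodes, and the sinks at a node $o'$ with links from all blocks. Both lie outside the blocks, and there are no other links.
The prices $p^x$ are $1$ on bad links and $0$ on all other resources.

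If $(u,v)$ is not a shortcut, the only path from a node of block $u$ to a node of block $v$ is the direct link. So every embedding has price at least $\theta=\sigma_{\min}$.
Let $m_y$ route each shortcut through the hosts of the functions on its fixed path, and all other edges directly. Its price is $\mathrm{Dis}_{\sigma^\circ}(x[y])$.
Apply Lemma \ref{lem:factor}, and then Lemma \ref{lem:rank} with $\tau^\circ$ in place of $\tau$, $c_e=\alpha\sigma_e^\circ$, and $\delta=\sigma_{\min}$. This gives the stated bound.

\section{Proof of Theorem \ref{thm:control}}
\label{app:control}

In this appendix, $A$ and $L$ refer to the union of the clients' token models, and ${\bf b}$ is the vector of mean token arrival rates.
The constants $B,\kappa,\vartheta,c_1,c_2,\dots$ are positive and depend only on the quantities listed in the theorem.

\subsection{Drift of the Token Queues}

Let $\mu(t)$ and $\tilde\mu(t)\le\mu(t)$ be the assigned and the actual activity rates. Both are bounded by a constant. Define the reserved cost
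\begin{equation*}
\hat h(t)=\sum\nolimits_r\big[w_{r,k_r(t)}+e_r(L\tilde\mu(t))_r\big].
\end{equation*}
We have $\tilde\mu_a(t)<\mu_a(t)$ only if the input queue of $a$ is below its total assigned rate, and then $W_a(t)$ is at most a constant.
Hence ${\bf Q}(t)\cdot A\tilde\mu(t)\ge{\bf Q}(t)\cdot A\mu(t)-c_1$.

Call $(\mu',\nu)$ a \emph{comparison policy} if $\mu'\ge0$, its free rates are at most $a_{\max}+1$, each $\nu_r$ is a distribution on the levels of $r$, and
\begin{equation*}
(L\mu')_r\le(1-\epsilon)\sum\nolimits_k\nu_{r,k}C_{r,k},\qquad\forall r.
\end{equation*}
Its cost is $h'=\sum_r[\sum_k\nu_{r,k}w_{r,k}+e_r(L\mu')_r]$.
The token decisions maximize ${\bf Q}(t)\cdot A\mu'-Vh'$ over all comparison policies.

Let $\Delta(t)$ be the expectation of $\frac12(\|{\bf Q}(t+1)\|^2-\|{\bf Q}(t)\|^2)$ given the past, with the Euclidean norm.
Expanding the square and using the two facts above gives, for every comparison policy,
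\begin{equation}
\label{eq:drift}
\Delta(t)+V\hat h(t)\le B+Vh'+{\bf Q}(t)\cdot({\bf b}-A\mu').
\end{equation}

\subsection{Average Cost}

Since $\epsilon\le\kappa_0/2$, we have $\bm\lambda/(1-\epsilon)\in\Lambda$.
Take optimal embedding rates and level distributions for this input, multiply the rates by $1-\epsilon$, and trace the embeddings by runs as in Appendix \ref{app:upper}.
This is a comparison policy with $A\mu'={\bf b}$ and $h'\le\overline h^*(\bm\lambda/(1-\epsilon))$.
Convexity on the segment from $\bm\lambda$ to $\bm\lambda/(1-\kappa_0)$ gives $h'\le\overline h^*(\bm\lambda)+c_2\epsilon$.
Summing \eqref{eq:drift} from the empty state, we get
\begin{equation*}
\frac1t\sum\nolimits_{s<t}\E\{\hat h(s)\}\le\overline h^*(\bm\lambda)+\frac{B+c_2}V .
\end{equation*}
Every physical task was reserved by a token in an earlier slot, so the cumulative flow cost is at most the reserved one.
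The set-up costs differ from the reserved ones only in slots divisible by $V$. For $t\ge V$, there are at most $2t/V$ such slots before $t$. This proves \eqref{eq:cost}.

\subsection{Token Backlog}

By assumption, $\bm\lambda$ is carried by embeddings with load at most $(1-\kappa_0)C_r$ on each resource. Their runs have free rates at most $a_{\max}$.
Add, at a small rate $\kappa$, one fixed run from each token queue.
Choose $\kappa$ so that this adds at most $\kappa_0C_r/2$ to each load and at most $1$ to each free rate.
With all resources at their top levels, we obtain a comparison policy with $A\mu'={\bf b}+\kappa{\bf 1}$. Then \eqref{eq:drift} gives
\begin{equation*}
\Delta(t)\le c_3V-\kappa\|{\bf Q}(t)\| .
\end{equation*}
The conditional drift of $\|{\bf Q}(t)\|$ is at most $\Delta(t)/\|{\bf Q}(t)\|$. It is therefore at most $-\kappa/2$ whenever $\|{\bf Q}(t)\|\ge c_4V$, where $c_4=2c_3/\kappa$.

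We use Hajek's drift bound \cite{hajek}. Suppose that a process $Z(t)$ starts at $0$, has increments bounded by $d$, and has conditional drift at most $-\beta<0$ whenever $Z(t)\ge z_0\ge0$. Then $\E\{e^{\vartheta Z(t)}\}\le c'e^{\vartheta z_0}$ for all $t$, where $\vartheta,c'>0$ depend only on $d$ and $\beta$. Hence
\begin{equation}
\label{eq:tail}
\E\{e^{\vartheta\|{\bf Q}(t)\|}\}\le c_5e^{\vartheta c_4V},\qquad\forall t .
\end{equation}

Let $U(t)$ be the amount of requests that arrived before slot $t$ and are not released at its beginning.
Such a request either has a token, or lost its last token within the preceding $3N+1$ slots. Since activity rates are bounded,
\begin{equation}
\label{eq:unreleased}
1+U(t)\le c_6\big(1+\|{\bf Q}(t)\|\big).
\end{equation}

\subsection{Physical Backlog}

Marked paths are simple. So grades are at most a constant $\bar g$, and a request puts at most a constant load $\ell_{\max}$ on any resource. At the beginning of slot $t$, define:
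\begin{itemize}
\item $X_g(t)$: the amount of released requests with an unfinished task of grade at most $g$, so that $X_0(t)=0$;
\item $Z_{r,g}(t)$: the unfinished load on $r$ from tasks of grade at most $g$ of released requests, ready or not.
\end{itemize}
Then $X(t)=U(t)+X_{\bar g}(t)$. Task sizes are bounded below, so $X_g(t)\le c_7\sum_rZ_{r,g}(t)$.

Fix $r$, $g\ge1$, and $t\ge1$.
Let $s<t$ be the last slot in which $r$ did not spend its whole capacity on tasks of grade at most $g$. Slot $0$ is such a slot, so $s$ exists.
In slot $s$, resource $r$ finished all its ready tasks of grade at most $g$.

Consider the tasks on $r$ of grade at most $g$ that belong to requests released by the beginning of slot $t$, and that are unfinished at the end of slot $s$. Their requests are of three kinds.
\begin{enumerate}
\item The request was released by the beginning of slot $s$. The task was then not ready, so the request is counted in $X_{g-1}(s)$.
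\item The request is counted in $U(s)$.
\item The request arrived in slot $s$ or later. Its load on $r$ was then reserved by tokens in slots strictly between $s$ and $t$.
\end{enumerate}

In each slot $s'$ strictly between $s$ and $t$, the tokens reserve at most $(1-\epsilon)C_{r,k_r(s')}$, while $r$ spends its whole physical capacity on the tasks under consideration.
That capacity is never smaller than the reservation. It exceeds the reservation by at least $\epsilon C_r$ when $V$ divides $s'$, which happens at least $(t-s)/V-1$ times. Therefore
\begin{equation}
\label{eq:busy}
Z_{r,g}(t)\le\ell_{\max}\big[X_{g-1}(s)+U(s)\big]+C_r-\frac{C_r(t-s)}{V^2}.
\end{equation}

For $\beta>0$, define
\begin{equation*}
Y_\beta(t)=\max_{0\le s\le t}\Big\{1+\|{\bf Q}(s)\|-\frac{\beta(t-s)}{V^2}\Big\}.
\end{equation*}
This quantity is nonincreasing in $\beta$, and it satisfies $Y_\beta(s)-\beta(t-s)/V^2\le Y_\beta(t)$ for $s\le t$.

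We claim that, for each $g$, there are positive constants $c^{(g)}$ and $\beta_g$ with $X_g(t)\le c^{(g)}Y_{\beta_g}(t)$ for all $t$.
This is clear for $g=0$. If it holds for $g-1$, then \eqref{eq:unreleased} and \eqref{eq:busy} give
\begin{equation*}
Z_{r,g}(t)\le c''\,Y_{\beta_{g-1}}(s)-C_r(t-s)/V^2
\end{equation*}
for a constant $c''$.
With $\beta_g=\min\{\beta_{g-1},\min_rC_r/c''\}$, the right side is at most $c''Y_{\beta_g}(t)$. Summing over $r$ proves the claim.

It follows that $X(t)\le c_8Y_\beta(t)$, where $\beta=\beta_{\bar g}$.
Bounding the maximum by a sum and using \eqref{eq:tail}, we obtain
\begin{equation}
\label{eq:final}
\E\{e^{\vartheta Y_\beta(t)}\}\le\frac{c_5\,e^{\vartheta(1+c_4V)}}{1-e^{-\vartheta\beta/V^2}},\qquad\forall t .
\end{equation}
By Jensen's inequality, $\E\{Y_\beta(t)\}\le c_4V+O(\log V)$, which proves \eqref{eq:backlog}.
The bound \eqref{eq:final} is uniform in $t$, so Markov's inequality and the Borel--Cantelli lemma give $X(t)/t\to0$ with probability $1$.

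\begin{thebibliography}{99}

\bibitem{dcnc} H. Feng, J. Llorca, A. M. Tulino, and A. F. Molisch, ``Optimal dynamic cloud network control,'' arXiv:1708.09561, 2017.

\bibitem{rost_rounding} M. Rost and S. Schmid, ``Virtual network embedding approximations: Leveraging randomized rounding,'' \emph{IEEE/ACM Transactions on Networking}, vol. 27, 2019.

\bibitem{dcnc_dag} P. Li, J. Zhang, J. Llorca, X. Fu, X. Cheng, and C. Chen, ``Throughput-optimal control of distributed computing networks for service DAGs,'' arXiv:2611.05007, 2026.

\bibitem{backpressure} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Transactions on Automatic Control}, vol. 37, 1992.

\bibitem{neely} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

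\bibitem{umw} A. Sinha and E. Modiano, ``Optimal control for generalized network-flow problems,'' arXiv:1611.08641, 2016.

\bibitem{ucnc} J. Zhang, A. Sinha, J. Llorca, A. M. Tulino, and E. Modiano, ``Optimal control of distributed computing networks with mixed-cast traffic flows,'' arXiv:1805.10527, 2018.

\bibitem{shadow} L. X. Bui, R. Srikant, and A. Stolyar, ``A novel architecture for reduction of delay and queueing structure complexity in the back-pressure algorithm,'' \emph{IEEE/ACM Transactions on Networking}, vol. 19, 2011.

\bibitem{destounis} A. Destounis, G. S. Paschos, and I. Koutsopoulos, ``Streaming big data meets backpressure in distributed network computation,'' \emph{IEEE INFOCOM}, 2016.

\bibitem{shah} V. Shah, B. K. Dey, and D. Manjunath, ``Network flows for function computation,'' \emph{IEEE Journal on Selected Areas in Communications}, vol. 31, 2013.

\bibitem{vyavahare} P. Vyavahare, N. Limaye, and D. Manjunath, ``Optimal embedding of functions for in-network computation: Complexity analysis and algorithms,'' \emph{IEEE/ACM Transactions on Networking}, vol. 24, 2016.

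\bibitem{rost_tw} M. Rost, E. D\"ohne, and S. Schmid, ``Parametrized complexity of virtual network embeddings: Dynamic \& linear programming approximations,'' \emph{ACM SIGCOMM Computer Communication Review}, vol. 49, 2019.

\bibitem{collective} ``A theory of collective communications,'' arXiv:2612.45381, Theorem 6.1.

\bibitem{wainwright} M. J. Wainwright and M. I. Jordan, ``Graphical models, exponential families, and variational inference,'' \emph{Foundations and Trends in Machine Learning}, vol. 1, 2008.

\bibitem{kolman} P. Kolman and M. Kouteck\'y, ``Extended formulation for CSP that is compact for instances of bounded treewidth,'' \emph{Electronic Journal of Combinatorics}, vol. 22, 2015.

\bibitem{martin} R. K. Martin, R. L. Rardin, and B. A. Campbell, ``Polyhedral characterization of discrete dynamic programming,'' \emph{Operations Research}, vol. 38, 1990.

\bibitem{marx} D. Marx, ``Can you beat treewidth?'' \emph{Theory of Computing}, vol. 6, 2010.

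\bibitem{komarath} B. Komarath, A. Pandey, and C. S. Rahul, ``Monotone arithmetic complexity of graph homomorphism polynomials,'' \emph{ICALP}, 2022.

\bibitem{aboulker} P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, and J. Seif, ``Extension complexity of the correlation polytope,'' \emph{Operations Research Letters}, vol. 47, 2019.

\bibitem{faenza} Y. Faenza, G. Mu\~noz, and S. Pokutta, ``New limits of treewidth-based tractability in optimization,'' \emph{Mathematical Programming}, vol. 191, 2022.

\bibitem{yannakakis} M. Yannakakis, ``Expressing combinatorial optimization problems by linear programs,'' \emph{Journal of Computer and System Sciences}, vol. 43, 1991.

\bibitem{cfi} J.-Y. Cai, M. F\"urer, and N. Immerman, ``An optimal lower bound on the number of variables for graph identification,'' \emph{Combinatorica}, vol. 12, 1992.

\bibitem{atserias} A. Atserias, A. Bulatov, and V. Dalmau, ``On the power of $k$-consistency,'' \emph{ICALP}, 2007.

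\bibitem{goos} M. G\"o\"os, R. Jain, and T. Watson, ``Extension complexity of independent set polytopes,'' \emph{SIAM Journal on Computing}, vol. 47, 2018.

\bibitem{clrs} S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer, ``Approximate constraint satisfaction requires large LP relaxations,'' \emph{Journal of the ACM}, vol. 63, 2016.

\bibitem{lrs} J. R. Lee, P. Raghavendra, and D. Steurer, ``Lower bounds on the size of semidefinite programming relaxations,'' \emph{ACM STOC}, 2015.

\bibitem{seymour} P. D. Seymour and R. Thomas, ``Graph searching and a min-max theorem for tree-width,'' \emph{Journal of Combinatorial Theory, Series B}, vol. 58, 1993.

\bibitem{hajek} B. Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Advances in Applied Probability}, vol. 14, 1982.

\end{thebibliography}
\end{document}
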